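# Near-quadratic placement of a supply facility and its input/output points among rectangular barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangular shop floor contains $n$ non-overlapping, axis-parallel rectangular demand facilities with nonnegative weights. Travel is rectilinear and may follow the sides of a facility but not cross its interior. A supply facility and all input/output (I/O) points are to be located so that the total weighted distance is minimal. Wang, Bhadury and Nagi gave $O(n^6)$ algorithms for this model. For an axis-parallel supply rectangle of given dimensions, which is itself a barrier, we give an exact $O(n^2\log^2 n)$ algorithm. We prove that the exponent 2 cannot be lowered unless the Orthogonal Vectors hypothesis fails. For a supply point we give an exact $O(n^{5/3}\,\mathrm{polylog}\,n)$ algorithm.

**Scope and purpose**

A new supply center takes up floor space and can obstruct its own deliveries. Existing methods place it by listing candidate positions and evaluating them individually. This paper shows how that work can be shared, and it determines, under a standard complexity assumption, the best possible exponent of the running time. Under that assumption, placing a finite-sized facility is strictly harder than locating a point.

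**Keywords:** Minisum location, Barriers, I/O points, Facility layout, Rectilinear metric, Conditional lower bound

## 1. Introduction

On a shop floor the machines that generate demand also obstruct travel. Larson and Sadiq [2] reduced rectilinear minisum location among barriers to a finite set of candidate points. Kusakari and Nishizeki [3] and Choi et al. [4] gave algorithms for point demands among rectangular barriers. Savas et al. [5] introduced the placement of a finite-sized facility that is itself a barrier. Kelachankuttu et al. [6] and Date et al. [7] continued this line with contour lines and dominance rules. These three papers fix the demand I/O points and also allow flows between existing facilities, which we do not consider.

Wang, Bhadury and Nagi [1] made every I/O point a decision variable. They state $O(n^6)$ bounds for locating a supply point and for their most general problem, the placement of a supply rectangle. To our knowledge, no near-quadratic algorithm has been published for the rectangle. Nor do we know of a published subquadratic algorithm for the point when the numbers of demands and barriers are both of order $n$.

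We solve the rectangle problem in $O(n^2\log^2n)$ time (Theorem 2) and show that this exponent is optimal under the Orthogonal Vectors hypothesis (Theorem 3). We solve the point problem in $\tilde O(n^{5/3})$ time (Theorem 1), where $\tilde O$ hides logarithmic factors. Both algorithms are deterministic and need no general position assumption.

Several ingredients come from earlier work. The staircases and the sweep recurrence of Section 3 go back to de Rezende et al. [8]; see also Kim et al. [9]. Section 4 adapts the scheme of Cabello [10] and Gawrychowski et al. [11] for distance sums in planar graphs. The unimodality used there is akin to the pseudoline property of Zheng and Prigan [12], whose $\tilde O(n^{3/2})$ algorithm computes maximum distances rather than sums. Section 5 uses monotone matrix searching [13] and Klein's idea of maintaining a shortest path tree while its root moves along a face [14].

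Section 2 defines the problems and Section 3 separates horizontal from vertical travel. Sections 4 and 5 treat the supply point and the supply rectangle. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Problem formulation

The floor is $[0,u]\times[0,v]$. It contains demand facilities $F_i=[x_i^-,x_i^+]\times[y_i^-,y_i^+]$, $i=1,\dots,n$, with positive areas, disjoint interiors and weights $w_i\ge0$. We number them so that $y_1^-\le\dots\le y_n^-$ and put $I_i=(x_i^-,x_i^+)$. Let $X$ consist of $0$, $u$ and all $x_i^\pm$, and define $Y$ likewise for the ordinates.

A point of the floor is *free* if it is not interior to a facility. Paths are rectilinear and consist of free points, so they may pass between touching facilities and along the edge of the floor. A rectangle is *empty* if all its points are free. A *probe* is an axis-parallel ray, followed for as long as it is free.

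Let $d(p,q)$ be the length of a shortest path. The best I/O point of $F_i$ is a point of $\partial F_i$ nearest to the supply, and we write $d(p,F_i)$ for its distance from $p$. The problems are as follows.

**(P1)** Minimize $\sum_i w_i\,d(p,F_i)$ over all free points $p$.

**(P2)** Given $a,b>0$, choose an empty rectangle $F_0=[l,l+a]\times[m,m+b]$ and a point $p\in\partial F_0$ to minimize $\sum_i w_i\,d_0(p,F_i)$. Here $d_0$ is the distance with $F_0$ as an additional barrier.

If $F_0$ may be turned through a right angle, (P2) is solved twice. Arithmetic operations and comparisons take unit time.

## 3. Distances from a fixed supply point

Let $d^x(p,q)$ be the least *horizontal* travel of a path from $p$ to $q$, and let $d^y(p,q)$ be the least *vertical* travel. Define $d^x(p,F_i)$ and $d^y(p,F_i)$ by minimizing each separately over $\partial F_i$. We describe $d^x$; exchanging the axes gives the same results for $d^y$.

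Take $n+1$ segments $\{k\}\times[0,u]$, $k=0,\dots,n$, called *levels*. Identify $(k-1,x)$ with $(k,x)$ whenever $x\notin I_k$. Let $\mathcal N$ be the resulting network and $\delta$ its path metric.

The union $\mathcal N_k$ of levels $0,\dots,k$ arises from $\mathcal N_{k-1}$ by drawing one arc above the interval $I_k$ of level $k-1$. Hence $\mathcal N$ is a plane graph with $O(n)$ edges. Its vertices are $(0,0)$, $(0,u)$ and the points $(k,x_k^\pm)$. Its bounded faces have the boundaries $C_i=\{i-1,i\}\times\bar I_i$. Map each free point into $\mathcal N$ by
$$\rho(x,y)=(k(y),x),\qquad k(y)=\#\{i:y_i^-<y\}.$$

**Lemma 1.** *The fibers of $\rho$ are the maximal free vertical segments. Moreover $\rho(\partial F_i)=C_i$, and $d^x(p,q)=\delta(\rho p,\rho q)$.*

**Proof.** Fix $x$. The facilities with $x\in I_i$ are stacked in the order of their indices. If $i<j$ are consecutive among them, the free segment between them is $\{x\}\times[y_i^+,y_j^-]$. On it $i\le k(y)<j$, and these are exactly the levels identified with $(i,x)$. The lowest and highest segments are similar. This proves the first claim, and it shows that the bottom and top of $F_i$ map onto the two halves of $C_i$.

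Free horizontal segments map isometrically into levels, so $\delta\le d^x$. Conversely, cut a shortest path in $\mathcal N$ into pieces $\{k\}\times[x,x']$ with no point of $X$ in $(x,x')$. Such a piece is the image of a segment on top of the last $F_i$, $i\le k$, with $(x,x')\subseteq I_i$, or on the bottom of the floor if there is none. Consecutive segments end in a common fiber and can be joined vertically. ∎

For a 1-Lipschitz function $\phi$ and an interval $I=(s,t)$, let $T_I\phi$ equal $\phi$ outside $I$. Inside $I$ let it be the *tent*
$$T_I\phi(x)=\min\{\phi(s)+x-s,\ \phi(t)+t-x\}.$$
For a closed set $A\subseteq\mathcal N$ put $\delta^A_k(x)=\delta(A,(k,x))$. A *valley* is a function that is first nonincreasing and then nondecreasing; either part may be empty.

**Lemma 2.** (a) *Any two points of $\mathcal N_k$ are joined by a shortest path inside $\mathcal N_k$.*

(b) *If $A$ lies in the levels below $k$, then $\delta_k^A=T_{I_k}\delta^A_{k-1}$. If $A$ lies in the levels $k,\dots,n$, then $\delta^A_{k-1}=T_{I_k}\delta^A_k$.*

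(c) *If $\phi-\psi$ is nondecreasing, or is a valley, then the same holds for $T_I\phi-T_I\psi$.*

**Proof.** Folding the newest arc onto the interval beneath it lengthens no path. Repeating this gives (a). A path in $\mathcal N_k$ from $\mathcal N_{k-1}$ enters the new arc through one of its ends. This gives the first half of (b), and reversing the order of the levels gives the second.

The slopes of two tents differ only between their peaks. So $T_I\phi-T_I\psi$ is monotone on $\bar I$ and has the same end values as $\phi-\psi$. Such a replacement preserves both shapes in (c). ∎

We write $\phi_{ik}=\delta_k^{C_i}$. For $k=i-1$ and $k=i$ this is the distance from $x$ to $\bar I_i$, and Lemma 2(b) determines it on the other levels. The distance to $C_i$ is concave along each edge of $\mathcal N$, being either zero or the minimum of two linear functions. In particular, $\phi_{ik}$ is concave between consecutive points of $X$.

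The next lemma recasts the monotone path property of [8]. Its last sentence corresponds to Lemma 1 of [1].

**Lemma 3.** *If $F$ is a demand facility or a free point, then $d(p,F)=d^x(p,F)+d^y(p,F)$. Some point of $F_i$ nearest to $p$ is a corner of $F_i$, or a point where $F_i$ stops a probe from $p$ or from a corner of a facility.*

**Proof.** The inequality $\ge$ is clear. From the northeast corner of $F$ draw a staircase: go up, and whenever a side blocks the way, go right to its end. Draw the mirrored staircases from the other three corners. The staircases divide the floor outside $F$ into a northern, a southern, an eastern and a western region.

By symmetry, assume that $p$ lies on or above the curve $\Gamma$ formed by the top of $F$ and the two upper staircases. Let $y^+$ be the ordinate of the top of $F$. The curve $\Gamma$ spans the floor, lies in $y\ge y^+$, and leads from each of its points to $F$ monotonically in both coordinates.

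Walk downward from $p$, and stop as soon as $\Gamma$ is met. Suppose the top of some $F_j$ blocks the walk first. Then $\Gamma$ passes below $F_j$, so $y_j^-\ge y^+$, and the image of $F$ lies in levels below $j$. By Lemmas 1 and 2(b), $d^x(\cdot,F)$ is a tent along the top of $F_j$. Walk to a corner in a direction in which it decreases at unit rate, and continue downward.

Each facility blocks the walk at most once, so the walk meets $\Gamma$. Follow $\Gamma$ to $F$. The whole path has horizontal travel $d^x(p,F)$ and vertical travel $y_p-y^+\le d^y(p,F)$. It ends at a point of the stated kind. ∎

Put
$$H(p)=\sum_iw_i\,d^x(p,F_i),\qquad V(p)=\sum_iw_i\,d^y(p,F_i).$$
The objective of (P1) is then $H+V$. The function $H$ is constant on free vertical segments, and $V$ is constant on free horizontal ones.

For a single point $A$, each step of Lemma 2(b) overwrites two ranges with linear functions. A persistent segment tree therefore stores all the $\delta_k^A$, on a grid of $O(n)$ abscissae containing $X$, in $O(n\log n)$ time. It returns any value or range sum in $O(\log n)$ time. Lemma 3 leaves $O(n)$ candidate I/O points in total, and a plane sweep lists them. So once the supply is fixed, all demand I/O points are found in $O(n\log n)$ time.

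## 4. Location of a supply point and the I/O points

A *traversal segment* is a maximal free segment containing a side of a facility or of the floor. The vertical ones are the fibers of the vertices of $\mathcal N$. We need the following form of the candidate result in [1, 2].

**Lemma 4.** *Some optimal supply point lies on both a vertical and a horizontal traversal segment.*

**Proof.** Along the maximal free horizontal segment through a point, $V$ is constant and $H$ is concave between consecutive vertical traversal segments. So the point can be moved onto one of these without increasing the cost. Now repeat the argument vertically. ∎

There may be $\Theta(n^2)$ such points, but we need only the $O(n)$ values of $H$ at the vertices of $\mathcal N$, and the corresponding values of $V$. Write each vertex as $q=(k_q,x_q)$ for one fixed level containing it. We compute
$$\sum_{i\le k_q}w_i\,\delta(C_i,q)\quad\text{for all vertices }q. \tag{1}$$
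The terms with $i>k_q$ are obtained by reversing the order of the levels.

We use Frederickson's theorem [15]. In $O(n\log n)$ time, the edges of a simple planar graph of size $O(n)$ can be divided into $O(n/r)$ *pieces*, each with $O(r)$ vertices, of which $O(\sqrt r)$ are shared with other pieces. Parallel edges of $\mathcal N$ have equal lengths and are merged for this purpose. Call the shared vertices of a piece its *sites*. Call a demand $i$ *local* to a piece if $C_i$ contains an unshared vertex of it.

Fix a piece. For a site $s$, let $\lambda_s$ be its lowest level and put $\psi_{sk}=\delta_k^{\{s\}}$. For a nonlocal demand $i$ put $c_s=\delta(C_i,s)$. By Lemma 2(a), every vertex $q$ of the piece with $k_q\ge i$ satisfies
$$\delta(C_i,q)=\min_{s:\ \lambda_s\le k_q}\ \big(c_s+\psi_{sk_q}(x_q)\big). \tag{2}$$

At level $k$, the *owner* of $x\in X$ is the site with $\lambda_s\le k$ that minimizes $c_s+\psi_{sk}(x)$. Ties are broken by a fixed order of the sites. A *run* is a maximal interval of $X$ with one owner. A run of $s$ followed by a run of $s'$ forms a *border* $s|s'$.

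Suppose $\lambda_s\ge\lambda_{s'}$. At level $\lambda_s$ we have $\psi_{sk}(x)=|x-x_s|$, so $g=\psi_{sk}-\psi_{s'k}$ is a valley. By Lemma 2(c) it remains one at all later levels. Hence, for either order of a pair, an extremum of $g$ splits $X$ into a *rising part* and a *falling part*, which share that point.

The extremum can be found in $\tilde O(1)$ time. A valley is constant on an interval exactly when both end values equal its average there. Range sums and binary search therefore give the constant stretch around any point, and the two neighbors of the stretch show on which side the minimum lies.

The function $g$ increases strictly across a border $s|s'$. So there is at most one such border at a level, it lies in the rising part, and binary search locates it.

**Lemma 5.** *Given the numbers $c_s$ and the segment trees of the sites, all borders at all levels can be described by $O(\sqrt r)$ records, each consisting of an ordered pair of sites and an interval of levels. These records, and similar ones for the owner of the first run, can be computed in $\tilde O(\sqrt r)$ time.*

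**Proof.** We keep the sequence of run owners in a balanced tree and compute border positions on demand. Level $k$ is obtained by applying $T_{I_k}$ and then inserting the sites with $\lambda_s=k$.

Under $T_{I_k}$, a prefix of $I_k$ goes to the owner of $x_k^-$ and the rest goes to the owner of $x_k^+$. Thus the runs contained in $I_k$ disappear and equal neighbors merge. If no run is contained in $I_k$, the sequence does not change.

A new site $s$ beats each older site either nowhere or on an interval containing $x_s$. So it owns an interval containing $x_s$, or nothing, and binary search finds this interval. An insertion creates at most two runs. Hence the sequence changes $O(\sqrt r)$ times, and each change creates $O(1)$ new consecutive pairs and triples.

It remains to find the levels at which runs disappear. Whenever three runs become consecutive, consider the ownership problem for their at most three sites alone. It has at most seven runs, computable at any level in $\tilde O(1)$ time. Their number never increases at later levels. Binary search finds the $O(1)$ levels at which it drops, and we schedule these for inspection.

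While the three runs stay consecutive, the middle one is also a run of the small problem. So its disappearance occurs at a scheduled level. The first and last runs contain $0$ and $u$ and never lie in an $I_k$. An inspection locates $x_k^-$ and $x_k^+$ and deletes the runs between them. There are $O(\sqrt r)$ inspections, insertions and deletions, each taking $\tilde O(1)$ time. ∎

For a vertex $q$, the right side of (2) telescopes. It equals $c_s+\psi_{sk_q}(x_q)$ for the owner $s$ of the first run, plus the term
$$\theta-g(x_q),\qquad\text{where }\theta=c_{s'}-c_s,\quad g=\psi_{sk_q}-\psi_{s'k_q},$$
for every border $s|s'$ to the left of $x_q$.

Let the *key* $\kappa_{ss'}(q)$ be the value of $g$ at the point of its rising part nearest to $x_q$. The key does not depend on the demand. An existing border $s|s'$ lies to the left of $x_q$ exactly when $\kappa_{ss'}(q)>\theta$, or when $\kappa_{ss'}(q)=\theta$ and $s'$ wins ties.

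**Algorithm 1.** Perform Steps 1–3 for both axes and both orders of the levels.

*Step 1:* Divide the network into pieces with $r=\lceil n^{2/3}\rceil$. For every site, build its segment tree and find its distances to all $C_i$ by Dijkstra's algorithm. Compute all keys.

*Step 2:* For each piece and each local demand $i$, run Dijkstra's algorithm inside the piece. Start with the labels $\delta(C_i,s)$ at the sites and $0$ on $C_i$. Add the resulting terms to (1).

*Step 3:* For each piece and each nonlocal demand $i$, compute the records of Lemma 5 and restrict them to levels $k\ge i$. For each ordered pair of sites, sweep its records and the vertices of the piece by level. Keep the current records in a search tree ordered by $\theta$, with partial sums of $w_i$ and $w_i\theta$. One query with $\kappa_{ss'}(q)$ gives the contribution of this pair to (1) at $q$. Treat the first-run records in the same way, without keys.

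*Step 4:* Sweep a vertical line across the floor. Keep the horizontal traversal segments that it meets in a search tree with range minima of $V$. One query per vertical traversal segment finds the best intersection. Then find the demand I/O points as in Section 3.

**Theorem 1.** *Algorithm 1 solves (P1) in $\tilde O(n^{5/3})$ time.*

**Proof.** Correctness follows from Lemmas 3–5 and the telescoping of (2). A piece has $O(\sqrt r)$ sites, $O(r^2)$ keys and $O(n\sqrt r)$ records. So Steps 1 and 3 take $\tilde O(n\sqrt r+r^2)$ time per piece. The faces $C_i$ have $O(n)$ vertices in total, so Step 2 makes $O(n)$ runs of cost $\tilde O(r)$. Step 4 takes $O(n\log n)$ time. The total is $\tilde O(n^2/\sqrt r+nr)=\tilde O(n^{5/3})$. ∎

## 5. Placement of a rectangular supply facility

By treating four rotated copies of the layout, we may assume that the supply I/O point is $p=(x,m+b)$, on the top of $F_0$. Define
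$$H_k(l,x)=\sum_{i>k}w_i\phi_{ik}(x)+\sum_{i\le k}w_i\min\{\phi_{ik}(l)+x-l,\ \phi_{ik}(l+a)+l+a-x\}. \tag{3}$$

**Lemma 6.** *The cost of this solution is $H_{k(m)}(l,x)+V(l,m+b)$, where $V$ refers to the layout without $F_0$. If $m\le m'$ and $[l,l+a]\times[m,m'+b]$ is empty, then $H_{k(m)}(l,x)=H_{k(m')}(l,x)$.*

**Proof.** By Lemma 3, applied to the layout including $F_0$, we may treat the two directions separately.

Take a path from $p$ to $F_i$ that ignores $F_0$, and let $q$ be its last point in $F_0$. One can go from $p$ to $q$ along $\partial F_0$ with vertical travel $|y_p-y_q|$. Hence $F_0$ does not change $d^y(p,F_i)$, and the vertical cost is $V(p)=V(l,m+b)$.

For the horizontal cost, number $F_0$ immediately after $F_k$, where $k=k(m)$. By Lemma 2(b), its top carries the function $T_{(l,l+a)}\phi_{ik}$ for $i\le k$ and the function $\phi_{ik}$ for $i>k$. This gives (3).

For the last claim, every $j$ with $k(m)<j\le k(m')$ has $I_j\cap[l,l+a]=\emptyset$. So the levels $k(m),\dots,k(m')$ coincide over $[l,l+a]$. For these $j$ the function $\phi_{jk}$ is linear there with slope $\pm1$, and taking its tent does not change it. ∎

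Let $m_1<m_2<\cdots$ be the points of $(Y\cup(Y-b))\cap[0,v-b]$. Call $F_i$ *active* at $m$ if $y_i^--b<m<y_i^+$. A *gap* at $m$ is a maximal interval $[e,e']$, $e<e'$, such that $[e,e']\times[m,m+b]$ is empty. Equivalently, it is a maximal interval of positive length that avoids $I_i$ for every active $F_i$. A gap at $m_t$ is *final* if $m_t$ is the last ordinate or if it is not a gap at $m_{t+1}$.

Part (c) below is an elementary analog of the linear bound of Kedem et al. [16] on the free space of a translating convex body.

**Lemma 7.** (a) *It suffices to consider $m\in\{m_1,m_2,\dots\}$.*

(b) *If $[e,e']$ is a gap at both $m_t$ and $m_{t+1}$, then $[e,e']\times[m_t,m_{t+1}+b]$ is empty.*

(c) *There are at most $6n+1$ final gaps in total.*

**Proof.** (a) A facility that is active somewhere in $[m_t,m_{t+1}]$ is active throughout the interior of this interval. So a placement with $m_t<m<m_{t+1}$ can slide over the whole interval. During the slide its horizontal cost is constant by Lemma 6. Its vertical cost is concave, because its top crosses no ordinate of $Y$.

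(b) A facility that obstructs this rectangle but is active at neither ordinate has $m_t+b\le y_i^-<y_i^+\le m_{t+1}$. Then $y_i^-$ is a listed ordinate strictly between $m_t$ and $m_{t+1}$, which is impossible.

(c) There are at most $n+1$ gaps at the last ordinate. Let $[e,e']$ be final at an earlier $m_t$.

Suppose that it is still unobstructed at $m_{t+1}$ but no longer maximal. Then a facility $F_j$ bounding it on the left or right has $y_j^+=m_{t+1}$. The index $j$ and the side determine the gap, so there are at most $2n$ such gaps.

Otherwise some $F_i$ with $y_i^-=m_t+b$ has $I_i\cap(e,e')\ne\emptyset$. If an end of $I_i$ lies in $[e,e']$, then $i$ and that end determine the gap. This accounts for at most $2n$ more.

In the remaining case $[e,e']\subset I_i$, so $e>0$ and $e=x_j^+$ for some $F_j$ active at $m_t$. The intervals $I_i$ and $I_j$ overlap, so $m_t<y_j^+\le y_i^-$. The upward probe from the northeast corner of $F_j$ follows the side of the empty rectangle and is stopped by $F_i$. Thus $j$ determines $i$ and the gap, which accounts for at most $n$ more. ∎

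We now optimize over one gap in near-linear time. Let $Z=(X\cup(X-a)\cup(X+a))\cap[0,u]$.

**Lemma 8.** *After $O(n^2\log n)$ preprocessing, each value $\phi_{ik}(z)$, $z\in Z$, is available in constant time. Moreover, given a level $k$ and intervals $Z_1,\dots,Z_n$ of $Z$, the sums*
$$\sum_{i:\ z\in Z_i}w_i\,\phi_{ik}(z),\qquad z\in Z,$$
*can all be computed in $O(n\log n)$ time.*

**Proof.** Run Dijkstra's algorithm in $\mathcal N$ from every vertex and every $C_i$. For each $(k,z)$, tabulate an edge containing it, the last $j\le k$ with $z\in I_j$, and the first such $j>k$. The distance from $(k,z)$ to a vertex or to a $C_i$ can then be read off in constant time.

For the sums we treat $i\le k$; the other indices are symmetric. Call the vertices of $\mathcal N_k$ and the points $(k,z)$, $z\in Z$, *nodes*. For a node $q$ put $\psi_q(z)=\delta(q,(k,z))$. Suppose $q$ and $q'$ lie on a common level $j\le k$ and $x_q<x_{q'}$. Applying Lemma 2 to $|z-x_q|-|z-x_{q'}|$ shows that
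$$\psi_q-\psi_{q'}\ \text{ is nondecreasing.} \tag{4}$$

We first replace facilities by nodes. Let $P_i$ be the set of nodes on the arc $\{i\}\times\bar I_i$. The distance to this arc agrees with $\phi_{ii}$ on level $i$, and hence with $\phi_{ik}$ on level $k$. A shortest path in $\mathcal N_k$ from $(k,z)$ first meets the arc at a node. So $\phi_{ik}=\min_{q\in P_i}\psi_q$ on $Z$. The open arcs are disjoint, so $\sum_i|P_i|=O(n)$.

By (4), the leftmost minimizer in $P_i$ moves to the right as $z$ increases. The usual stack scan for a lower envelope, with one binary search per comparison, finds the interval on which each node is this minimizer. We give the node weight $w_i$ on the intersection of that interval with $Z_i$. It remains to evaluate a weighted sum of the $\psi_q(z)$ whose weights change $O(n)$ times as $z$ increases.

We maintain a rooted tree in which the depth of each node $q$ is $\psi_q(z)$. The root has two auxiliary children, on edges of lengths $-z$ and $z$. The nodes are attached as follows.

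* A node on level $k$ has $\psi_q(z)=|x_q-z|$. It hangs from the first child by an edge of length $x_q$ while $z\le x_q$. Afterwards it hangs from the second by an edge of length $-x_q$.
* Any other node equals $(j-1,x_q)$ for a unique $j\le k$ with $x_q\in I_j$. Put $q^\pm=(j,x_j^\pm)$. Lemma 2(b) gives
$$\psi_q=\min\{x_q-x_j^-+\psi_{q^-},\ x_j^+-x_q+\psi_{q^+}\}.$$
By (4), the first option is best on a prefix of $Z$, found by binary search. The node hangs from $q^-$ on this prefix and from $q^+$ afterwards.

In the second case the parent lies on a higher level than any containing $q$, so no cycle arises. Each node changes its parent at most once. The sweep therefore makes $O(n)$ changes of parent, length or weight.

A change of parent or length alters the sum by the weight of the affected subtree times the change in its depth. A change of weight alters it by that change times the depth of the node. An Euler tour stored in a balanced search tree supports these updates and queries in $O(\log n)$ time each [17]. ∎

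The decisive fact is that the best I/O point moves to the *left* as the facility moves to the right. Consequently each demand switches only once between the two ways around $F_0$.

**Lemma 9.** *Given a level $k$ and a gap $[e,e']$ with $e'-e\ge a$, the minimum of $H_k(l,x)$ over $e\le l\le e'-a$ and $l\le x\le l+a$ can be found in $O(n\log^2n)$ time.*

**Proof.** We have $H_k(l,x)\ge\sum_iw_i\phi_{ik}(x)$, with equality if $x=l$ or $x=l+a$. This is the corner observation of [1, 5]. If $x\le e'-a$ or $x\ge e+a$, such a corner placement is available. By concavity the best such $x$ lies in $Z$, and Lemma 8 finds it.

There remains the box $l\in[e,e'-a]$, $x\in[e'-a,e+a]$, if it is nonempty. All its pairs are feasible. The function $H_k$ is concave in $x$ between points of $X$, and concave in $l$ between points of $X\cup(X-a)$. So we need only search a matrix with rows $l\in X\cup(X-a)$ and columns $x\in Z$. Its first term in (3) is computed for all columns by Lemma 8.

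The tent of a demand $i\le k$ has its peak at
$$\pi_i(l)=\tfrac12\big[(l+a+\phi_{ik}(l+a))+(l-\phi_{ik}(l))\big].$$
This is nondecreasing in $l$, because $\phi_{ik}$ is 1-Lipschitz. Hence, for $x<x'$, the difference $H_k(l,x')-H_k(l,x)$ is nondecreasing in $l$. So if $x^*$ minimizes row $l^*$, every later row has a minimizer $x\le x^*$ and every earlier row has a minimizer $x\ge x^*$.

Find $x^*$ for the middle row $l^*$, and recurse on these two submatrices. Each demand needs to be passed to only one of them:

* If $\pi_i(l^*)\ge x^*$, its tent has slope $+1$ throughout the submatrix $l>l^*$, $x\le x^*$.
* If $\pi_i(l^*)<x^*$, its tent has slope $-1$ throughout the submatrix $l<l^*$, $x\ge x^*$.

In the submatrix where its slope is known, the demand contributes $\pm w_ix$ plus a term that does not affect row minimizers. We retain only the sum of these slopes.

A middle row is then evaluated, up to an additive constant, by sorting the peaks of the remaining demands and scanning the columns. At each depth of the recursion the demand sets are disjoint and the column ranges overlap only at their ends. Each depth thus costs $O(n\log n)$. In $O(n\log^2n)$ time we obtain a nonincreasing sequence of row minimizers $x(l)$.

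It remains to compute the true row minima. Since $\pi_i$ is nondecreasing, the rows with $\pi_i(l)\ge x(l)$ form a suffix, found by binary search. On this suffix demand $i$ uses the first option in (3), and on the other rows it uses the second. Two applications of Lemma 8 sum the terms $w_i\phi_{ik}(l)$ and $w_i\phi_{ik}(l+a)$ over these ranges. Prefix sums of weights give the remaining terms. ∎

**Algorithm 2.** Perform Steps 1–3 for each of the four sides of $F_0$.

*Step 1:* Preprocess both networks as in Lemma 8, with $Y$ and $b$ in place of $X$ and $a$ for the second. Apply the lemma to every level of the second network to tabulate $V$.

*Step 2:* Process the ordinates $m_t$ in decreasing order, and list the gaps of width at least $a$. For a final gap apply Lemma 9 with $k=k(m_t)$. For any other gap, copy the minimum and the minimizer $(l,x)$ from the same gap at $m_{t+1}$.

*Step 3:* For each listed gap $[e,e']$ at $m_t$, add $V(e,m_t+b)$ to its minimum.

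*Step 4:* If no gap was listed, report infeasibility. Otherwise take the cheapest solution, insert $F_0$ into the layout, and find the demand I/O points as in Section 3.

**Theorem 2.** *Algorithm 2 solves (P2) in $O(n^2\log^2n)$ time and $O(n^2)$ space.*

**Proof.** The function $V$ is constant along the top of a gap, so Lemmas 6 and 7(a) show that the algorithm considers an optimal solution. Lemmas 6 and 7(b) justify the copying. Step 1 takes $O(n^2\log n)$ time. With the intervals $I_i$ presorted, listing and matching the gaps takes $O(n)$ time per ordinate. By Lemma 7(c), Lemma 9 is used $O(n)$ times. All tables have $O(n^2)$ entries. ∎

## 6. A limit on further efficiency improvement

In the Orthogonal Vectors problem we are given $\mathbf a_1,\dots,\mathbf a_N,\mathbf b_1,\dots,\mathbf b_N\in\{0,1\}^D$. We must decide whether $\mathbf a_j\cdot\mathbf b_s=0$ for some $j$ and $s$. The *Orthogonal Vectors hypothesis* states that for every $\varepsilon>0$ there is a $c$ such that the problem with $D=\lceil c\log N\rceil$ has no $O(N^{2-\varepsilon})$ algorithm. It follows from the Strong Exponential Time Hypothesis [18].

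**Theorem 3.** *Under the Orthogonal Vectors hypothesis, the optimal cost of (P2) cannot be computed in $O(n^{2-\varepsilon})$ time for any $\varepsilon>0$. This holds even when all data are nonnegative integers bounded by a polynomial in $n$.*

**Proof.** Assume $N\ge\max\{2,D\}$. We build a layout in which $F_0$ fits in exactly $N$ slots. Choosing a slot selects $\mathbf b_s$, and choosing the I/O point selects $\mathbf a_j$.

*Encoding.* Let $Q=3D$. Replace each coordinate $c$ of $\mathbf a_j$ and $\mathbf b_s$ by the triple $(c,-2c,c)$. Call the resulting entries $\alpha_{qj}$ and $\beta_{qs}$, $q=1,\dots,Q$, and put $\alpha_{q,N+1}=\beta_{q0}=0$. Define
$$t_{qs}=4qs+\beta_{qs},\qquad M_{qj}=3(N+1-j)+\alpha_{qj},\qquad w_{qj}=M_{qj}-M_{q,j+1}.$$
Then $w_{qj}>0$ and $\sum_qw_{qj}=3Q$. The increments $\tau_{qs}=t_{qs}-t_{q,s-1}$ lie in $[4q-2,4q+2]$, so they are positive and nondecreasing in $q$.

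Put $\Lambda=6Q(Q+1)$. Since $\sum_qq\alpha_{qj}=\sum_q\beta_{qs}=0$, we have
$$2\sum_qt_{qs}M_{qj}=2\Lambda s(N+1-j)+12\,\mathbf a_j\cdot\mathbf b_s. \tag{5}$$

*Layout.* Put $\Delta=12QN$, so that $0\le t_{qs}\le\Delta/2$. Set
$$\ell=(Q+1)\Delta,\qquad R=\ell+\Delta,\qquad a=6N\Delta,\qquad u=\ell+a,$$
$$\xi_j=\ell+(N+j)\Delta,\qquad \pi_j=\xi_j+\Delta/2,\qquad p_{qs}=q\Delta-t_{qs},\qquad p_{Q+1,s}=R.$$

The floor is a stack of rows. Each facility fills the height of its row and is specified by its horizontal interval. A *pin at $z$* has the interval $(z-\omega,z+\omega)$, with $\omega$ fixed below. Facilities other than pins have weight zero. From the bottom up, the rows are as follows.

1. For $q=1,\dots,Q$: a row of pins at $u+q\Delta-\pi_j$ with weights $w_{qj}$, $j=1,\dots,N$, followed by a row containing the *cover* $(q\Delta,u)$.
2. For $s=1,\dots,N$, a *stage*. It begins with $Q$ rows containing the *walls* $(p_{qs},p_{q+1,s-1})$, $q=1,\dots,Q$, in this order. Next comes a *slot row* containing the *blocker* $(\ell-1,\ell)$. Last comes a row containing a *lid*, which is a pin at $\ell+a/2$ of weight $\Lambda/\Delta$.
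3. A top row of pins at $\xi_1,\dots,\xi_N$, each of weight $3Q$. The last receives the additional weight $\sigma=3Q-\Lambda(N+2)/\Delta>0$.

Call these weights *light*, and let $W$ be their sum. Put $\gamma=2\Lambda(2N+1)$ and $G=\lceil W(N\gamma+u)\rceil+2$. Add a *heavy* weight $G$ to each of the pins at $\xi_1$ and $\xi_N$, and set $\omega=1/(3G)$.

Ordinary rows have height $\eta=\gamma/(2G(4Q+2))$. Slot rows have height $b=(3Q+1)\eta$. A stage then has height $\gamma/(2G)$, and the height $v$ of the floor satisfies $Wv\le1$.

*Feasible placements.* At most $3Q$ ordinary rows are consecutive, so $F_0$ overlaps a slot row. Since $a\ge\ell$, the blocker forces $l=\ell$. The last wall below and the lid above then confine $F_0$ to that row. So the feasible placements are exactly the $N$ slots.

*Horizontal distances.* Consider the pin $(q,j)$ of part 1, and follow its function $\phi$ upward by Lemma 2(b). After its cover, $\phi$ falls on $[0,q\Delta]$. On $[q\Delta,u]$ it is a tent with peak $\pi_j$ and height $u-q\Delta-\omega$. The later facilities of part 1 lie within $[q\Delta,u]$ and do not change it.

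On a function with slopes $\pm1$, the operator $T_I$ collects the falling portions within $I$ at the right end of $I$ and preserves their total length. We claim that after stage $s$ the function is unchanged on $[R,u]$, and that within $[0,R]$ it falls exactly on
$$[0,p_{qs}]\cup[R-t_{qs},R].$$

This holds for $s=0$. In stage $s$, the walls before the $q$th lie where $\phi$ is linear. The $q$th wall carries a falling portion of length $\tau_{qs}$ to its right end. Each later wall $q'$ overlaps its predecessor by $\tau_{q's}\ge\tau_{qs}$, so it carries the whole portion further. The last wall joins it to the portion ending at $R$. The blocker and the lid lie where $\phi$ is linear. This proves the claim.

So at slot $s$, the value $\phi(\ell)$ has increased by $2t_{qs}$ and $\phi(u)$ has not changed. Let the I/O point lie on the top of slot $s$ at $x\in[\xi_1,\xi_N]$. By (3), its horizontal distances are as follows, up to errors of at most $\omega$.

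| Demand | Horizontal distance |
|---|---|
| Pin $(q,j)$ of part 1 | $u-q\Delta+\min\{x-\pi_j+2t_{qs},\ \pi_j-x\}$ |
| Each of the $s-1$ lids below | $a/2+(x-\ell)$ |
| Each of the $N-s+1$ lids above | $a/2-(x-\ell)$ |
| Top pin $j$ | $\lvert x-\xi_j\rvert$ |

For the last three lines, note that each intervening facility either lies where the relevant function is linear or changes it only within the interval of the lids.

*Costs.* Let $\Phi_s(x)$ be the weighted sum of the tabulated expressions. It differs from the horizontal cost by at most 1. It is concave between consecutive $\xi_j$, so its minimum is attained at some $\xi_j$.

At $x=\xi_j$, the pin $(q,j')$ pays the extra $2t_{qs}$ exactly when $j'\ge j$. Up to a constant independent of $s$ and $j$, therefore,
$$\Phi_s(\xi_j)=2\sum_qt_{qs}M_{qj}+3Q\sum_{j'}\big(|\xi_j-\xi_{j'}|-|\xi_j-\pi_{j'}|\big)+\Lambda(2s-2-N)(N+j)-\sigma\Delta j.$$
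The sum over $j'$ equals $\Delta(2j-2-N)/2$. Substituting (5) and the value of $\sigma$ cancels the terms in $sj$ and in $j$, and leaves
$$\Phi_s(\xi_j)=\text{const}+\gamma s+12\,\mathbf a_j\cdot\mathbf b_s.$$

Row boundaries and the sides of the floor are free, so vertical distances equal differences in height. The vertical cost of the light weights is at most $Wv\le1$. That of the heavy weights is a constant minus $\gamma s$. Hence the best cost among the solutions considered so far is within 2 of
$$C+12\min_{j,s}\mathbf a_j\cdot\mathbf b_s, \tag{6}$$
where $C$ is computable from the formulas above in $O(NQ)$ time.

*Other I/O points.* Moving along the top, outward from $[\xi_1,\xi_N]$, raises the heavy cost at rate at least $G$. It lowers the light cost at rate at most $W<G$, so it gains nothing.

From any other side of $F_0$, a path to a top pin must reach an abscissa that is at most $\ell$ or equal to $u$. The horizontal distances to the two heavy pins then sum to at least $2(N+1)\Delta$. From the top at $\xi_1$ they sum to at most $(N-1)\Delta$, and the vertical distances are no larger. The difference in heavy cost exceeds $G$, whereas the whole light cost at $\xi_1$ is at most $Wu+1<G$. So these I/O points are not optimal.

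The optimal cost is thus within 2 of (6), and it reveals whether an orthogonal pair exists. The layout has $n=O(ND)$ facilities and is built in $O(ND)$ time. Scaling all coordinates by one common factor, and all weights by another, makes them polynomially bounded integers. An $O(n^{2-\varepsilon})$ algorithm with $0<\varepsilon<1$ would therefore solve Orthogonal Vectors in $O((ND)^{2-\varepsilon})$ time, contradicting the hypothesis. ∎

## 7. Conclusion

The most general problem of Wang, Bhadury and Nagi can be solved in $O(n^2\log^2n)$ time in place of $O(n^6)$, and the exponent 2 is optimal under the Orthogonal Vectors hypothesis. A supply point can be located in $\tilde O(n^{5/3})$ time. Both algorithms rest on treating horizontal and vertical travel in two separate planar networks of linear size.

We have no matching lower bound for the supply point. Placing a sink in each face $C_i$, with zero-length arcs from the vertices of that face, turns $H$ into a weighted distance sum in a directed planar graph. Any faster algorithm for such sums would therefore improve Theorem 1. Another question is whether near-quadratic time is possible when the new facility also obstructs flows between existing facilities, as in [5–7].
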